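\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\U}{\mathcal{U}}

\title{On-line learning in quasi-periodic environments\\
beyond the limits of independent sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient is usually studied on independent examples. In that
framework a single neuron with $d$ Gaussian inputs can be very hard to learn.
For every $k$ there are smooth activations for which statistical query
algorithms need order $d^{k/2}$ examples, and noisy periodic neurons are as hard
as worst-case lattice problems. We prove that ordinary on-line learning
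overcomes both obstacles when the examples are the frames of a recurrent movie.
The agent follows stochastic gradient, or Caldirola-Kanai dynamics, on the
square loss of the current frame, with labels coded as unit vectors. For every
smooth non-constant activation and every fixed positive correlation between
consecutive frames, it learns from $O(d\log d)$ frames in polynomial time, from
a random start and with at most one restart. With exact labels its weights
converge to those of the teacher. The bounds are polynomial in the parameters of
the problem, so they also cover periodic neurons in slowly varying movies. In
such movies the same laws recover the hidden subspace of every smooth
multi-index target from $O(d\log d)$ frames, without knowledge of its link
function.
\end{abstract}

\section{Introduction}
Most of what is known about stochastic gradient concerns independent examples.
Bellettini, Betti and Gori~\cite{BBG} proposed to regard it instead as a
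dissipative mechanical system, derived from a Caldirola-Kanai (CK) action and
driven by a signal that nearly repeats itself. They were motivated by an
informal conjecture: machines may lag behind living agents because they discard
the temporal relations between examples. Their convergence results do not reach
this question. They assume a positive Hessian for the instantaneous loss, which
already fails for one neuron with several inputs. Here we prove a precise form
of the conjecture for the same kind of learning laws.

Our test case is the single-index model, where the label is a function of one
hidden projection $u\cdot x$ of a standard Gaussian input $x\in\R^d$. Its
difficulty under independent sampling is well understood. The cost of one-pass
stochastic gradient is a power of $d$ fixed by the information exponent of the
link function~\cite{BGJ}. Reusing examples~\cite{Dandi,Arnaboldi,Lee} or taking
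large steps in the output layer~\cite{Tsiolis} can lower this power. However,
statistical query and low-degree methods need order $d^{k/2}$ examples, where
the generative exponent $k$ can be arbitrarily large~\cite{DPLB}. A similar
barrier holds for multi-index models~\cite{DLB}. Periodic links of growing
frequency defeat gradient methods~\cite{Shamir}. With a little label noise they
defeat all polynomial-time algorithms, under standard assumptions on
lattices~\cite{SZB}.

Dependent examples are known to help algorithms that are built to exploit
them~\cite{BMOS}. For gradient learning, an acceleration due to temporal
correlation was observed in~\cite{Hondou}. The closest theorem is that of
Cornacchia, Mikulincer and Mossel~\cite{CMM}, who learn Boolean juntas from a
random walk by a stylized stochastic gradient method. Their loss explicitly
compares consecutive examples, and they show that large-batch methods with
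standard pointwise losses do not enjoy the same advantage.

We show that an on-line agent needs no special loss. Its output weights retain a
trace of the last few frames, so the force on its hidden weights contains
products of the labels of different frames. For a neuron with the activation of
the teacher, the mean of this force is a power series in the overlap $u\cdot w$.
All its coefficients are non-negative, and the linear one is strictly positive
for \emph{every} non-constant activation. We deduce that $O(d\log d)$ frames
suffice, whatever the generative exponent, and that periodic neurons are learned
in polynomial time. For a sinusoidal unit the mean force performs principal
component analysis on the gradients of the target, which yields the result for
unknown links.

Section~\ref{sec:laws} sets up the learning laws and Section~\ref{sec:energy}
computes their mean energy. The convergence results are in
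Section~\ref{sec:qp}, and Section~\ref{sec:conc} discusses their scope. The
appendix contains the lemmas on concentration, averaging and instability.

\section{Cognitive action laws for a neural unit}
\label{sec:laws}
We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and
$\|\cdot\|$ for the operator norm. Let $\Sph$ be the unit sphere of $\R^d$,
$d\ge3$, and let $P_w=I-ww^\top$. An \emph{environment} is a bounded, piecewise
continuous signal $(x(t),y(t))$, $t\ge0$, with $x(t)\in\R^d$ and $|y(t)|=1$. The
normalization loses no information, since a real label $\chi\in[-1,1]$ can be
coded as $(\cos\chi,\sin\chi)$.

A \emph{unit} has hidden weights $w\in\Sph$ and output weights $a$. It computes
$f=\Sigma(w\cdot x)\,a$, where $\Sigma$ is a $C^3$ function whose values are
matrices with orthonormal columns. We use two kinds of unit.
\begin{enumerate}
\item[i.] The \emph{neuron} $f=a\,\sigma(w\cdot x)$, where $a\in\R$,
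$\sigma:\R\to\R^n$ and $|\sigma|=1$.
\item[ii.] The \emph{sinusoidal unit} $f=e^{i\,w\cdot x}a$, where
$a\in\mathbb{C}^n=\R^{2n}$ and the labels lie in $\R^n\subset\mathbb{C}^n$.
\end{enumerate}
Put $q(t,w)=\Sigma(w\cdot x(t))^\top y(t)$, and define $q'$ and $q''$ in the
same way from $\Sigma'$ and $\Sigma''$. The potential is the square loss on the
current frame,
\begin{equation}
V(t,a,w)=\tfrac12|f-y(t)|^2=\tfrac12|a|^2-a\cdot q(t,w)+\tfrac12 .
\label{eq:V}
\end{equation}
As in~\cite{BBG}, we give masses to the weights and form the action
\[
\int e^{t/\tau}\Big(\frac{\tau}{2\kappa}|\dot a|^2
+\frac{\tau}{2\eta}|\dot w|^2-V\Big)\,dt .
\]
Its Euler-Lagrange equations under the constraint $w\in\Sph$ are
\begin{equation}
\tau\ddot a+\dot a=\kappa\,(q-a),\qquad
\tau(\ddot w+|\dot w|^2w)+\dot w=\eta\,G,\qquad
G:=(a\cdot q')\,P_wx .
\label{eq:CK}
\end{equation}
Here $\kappa$ and $\eta$ are learning rates and $\tau$ measures inertia. We
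allow $\tau=0$, which is on-line gradient flow. We also treat stochastic
gradient with one step per frame,
\begin{equation}
a(k+1)=a(k)+\kappa\big(q(k,w(k))-a(k)\big),\qquad
w(k+1)=\frac{w(k)+\eta G(k)}{|w(k)+\eta G(k)|}.
\label{eq:SGD}
\end{equation}
For this law we set $\tau=0$ and take $x,y,a,G$ to be constant on each interval
$[k,k+1)$. On that interval $w(t)$ is the normalization of
$w(k)+(t-k)\eta G(k)$. An \emph{agent} is a unit that obeys~\eqref{eq:CK}
or~\eqref{eq:SGD}, with $a(0)=0$ and, if $\tau>0$, zero initial velocities.

One number $L\ge2$ will bound all the parameters. We always assume
\begin{equation}
\|\Sigma'\|,\ \|\Sigma''\|,\ \|\Sigma'''\|\le L,\qquad
1/L\le\kappa\le1,\qquad 0\le\tau\le1/4 .
\label{eq:L}
\end{equation}
The letter $C$ denotes positive numbers, changing from line to line, that are
bounded by an absolute power of $L$.

The output equation is a linear filter, and it is convenient to describe it by a
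random delay $S\ge0$. For~\eqref{eq:CK}, let $\tau_1\ge\tau_2\ge0$ satisfy
$\tau_1+\tau_2=1/\kappa$ and $\tau_1\tau_2=\tau/\kappa$. They are real because
$4\kappa\tau\le1$. The impulse response is then the density of
$S=\tau_1S_1+\tau_2S_2$, where $S_1,S_2$ are independent standard exponential
variables. Thus
\begin{equation}
a(t)=\E_S\big[\,q(t-S,w(t-S))\,;\,S\le t\,\big].
\label{eq:delay}
\end{equation}
For~\eqref{eq:SGD} the same formula holds at integer times, with
$\Prob(S=j)=\kappa(1-\kappa)^{j-1}$ for $j\ge1$. In both cases $|a|\le1$. The
weights $h_j=\E(1-|S-j|)_+$, $j\ge0$, satisfy
\begin{equation}
\sum_jh_j=1,\qquad \sum_jj\,h_j=\E S=1/\kappa,\qquad h_1\ge\kappa/50 ,
\label{eq:h}
\end{equation}
and $\sum_jj^5h_j$ is bounded in terms of $\kappa$. For~\eqref{eq:SGD} we have
$h_1=\kappa$. For~\eqref{eq:CK} we have $1/2\le\tau_1\le1/\kappa$ and
$\tau_2\le1/2$, so that
\[
h_1\ge\tfrac12\,\Prob\big(\tfrac12\le\tau_1S_1\le1\big)\,
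\Prob\big(\tau_2S_2\le\tfrac12\big)
\ge\tfrac{\kappa}{4}e^{-2}(1-e^{-1})\ge\kappa/50 .
\]
Finally, multiplying the second equation in~\eqref{eq:CK} by $\dot w$ gives
\begin{equation}
|\dot w(t)|\le e^{-(t-t_0)/\tau}|\dot w(t_0)|+\eta\sup_{[t_0,t]}|G| .
\label{eq:speed}
\end{equation}
When $\tau=0$, for either law, this holds without the first term.

\section{Mean energy}
\label{sec:energy}
Let $(x_k)_{k\in\mathbb Z}$ be a centered stationary Gaussian sequence in $\R^d$
with $\E[x_kx_l^\top]=\rho_{k-l}I$. We always assume
\begin{equation}
\rho_0=1,\qquad \sum_{j\in\mathbb Z}|\rho_j|\le L,\qquad
|\rho_j|\le1-1/L\quad(j\ne0).
\label{eq:rho}
\end{equation}
An example is $\rho_j=\rho^{|j|}$ with $0<\rho<1$ and $L\ge2/(1-\rho)$. The
labels are $y_k=Y(x_k)$ for a target $Y$ with $|Y|=1$. Put
$q_k(w)=\Sigma(w\cdot x_k)^\top y_k$, and define $q_k',q_k''$ likewise. Let
\begin{equation}
\Phi(w)=\sum_{j\ge0}h_j\,\E[q_0\cdot q_j],\qquad
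\bar F(w)=\sum_{j\ge0}h_j\,\E\big[(q_0\cdot q_j')\,x_j\big]
=\tfrac12\nabla\Phi(w).
\label{eq:Phi}
\end{equation}
The last equality holds because the pair $(x_0,x_j)$ is exchangeable.

We shall see that slowly moving hidden weights are driven by $P_w\bar F$. The
meaning of $\Phi$ is clearest for gradient flow with $w$ frozen and each frame
shown for one unit of time. Since
$\frac{d}{dt}\frac12|a|^2=\kappa(a\cdot q-|a|^2)$, both $|a|^2$ and $a\cdot q$
have long-run mean $\Phi$, and the mean potential energy is $\frac12(1-\Phi)$.
The hidden weights therefore descend the loss that the agent actually
experiences. Unlike the statistical risk, this loss depends on the order of the
frames.

\begin{theorem}
\label{th:neuron}
Consider a neuron with $n\le L$ outputs and the target $Y(x)=\sigma(u\cdot x)$,
$u\in\Sph$. Assume that
\begin{equation}
\mu:=\E\big[\sigma'(u\cdot x_0)\cdot\sigma'(u\cdot x_1)\big]\ge1/L .
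\label{eq:mu}
\end{equation}
Then $P_w\bar F(w)=g(u\cdot w)\,P_wu$ on $\Sph$, where $g$ is a power series on
$[-1,1]$ with non-negative coefficients, and
\[
|g|,\ |g'|,\ |g''|\le C,\qquad g'(0)\ge L^{-6}/50 .
\]
\end{theorem}

\begin{proof}
Fix $j\ge0$ and put $m=u\cdot w$. The pairs $(w\cdot x_0,w\cdot x_j)$ and
$(u\cdot x_0,u\cdot x_j)$ both have covariance
$M_j=\left(\begin{smallmatrix}1&\rho_j\\ \rho_j&1\end{smallmatrix}\right)$, and
their cross-covariance is $mM_j$. They are thus distributed as $M_j^{1/2}Z$ and
$M_j^{1/2}Z^*$, where $Z,Z^*$ are standard Gaussian vectors in $\R^2$ with
correlation $m$. Let $\Psi(z,z')=\sigma(z)\otimes\sigma(z')$ and
$\Psi_j=\Psi\circ M_j^{1/2}$. Then
\[
\varphi_j(m):=\E[q_0q_j]=\E\big[\Psi_j(Z)\cdot\Psi_j(Z^*)\big].
\]
By Mehler's formula, the coefficient of $m^k$ in $\varphi_j$ is the squared
$L^2$ norm of the Hermite component of $\Psi_j$ of degree $k$. In particular it
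is non-negative. Differentiating the expansion gives
\[
\varphi_j^{(k)}(m)=\E\big[D^k\Psi_j(Z)\cdot D^k\Psi_j(Z^*)\big],\qquad k\le3,
\]
which is bounded by $C$. By~\eqref{eq:Phi}, the function
$g=\frac12\sum_jh_j\varphi_j'$ has all the required properties except possibly
the last.

At $m=0$ the vectors $Z$ and $Z^*$ are independent, so
$\varphi_1''(0)=|\E D^2\Psi_1(Z)|^2$. The least eigenvalue of $M_1$ is
$1-|\rho_1|$. Keeping only the two mixed derivatives of $\Psi$, we get
\[
\varphi_1''(0)\ge2(1-|\rho_1|)^2\,
\big|\E[\sigma'(u\cdot x_0)\otimes\sigma'(u\cdot x_1)]\big|^2
\ge2L^{-2}\mu^2/n ,
\]
because this $n\times n$ matrix has trace $\mu$. Hence
$g'(0)\ge\frac12h_1\varphi_1''(0)\ge L^{-6}/50$.
\end{proof}

If $c_k$ are the coefficients of $\sigma$ in the orthonormal Hermite basis, then
\begin{equation}
\mu=\sum_{k\ge1}k\,|c_k|^2\rho_1^{\,k-1}.
\label{eq:hermite}
\end{equation}
For independent frames only $c_1$ contributes. As soon as $\rho_1>0$, every
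non-constant $\sigma$ has $\mu>0$, and~\eqref{eq:mu} holds for a suitable $L$
independent of $d$.

For a $C^1$ vector field on the closed unit ball of $\R^d$ we write
$\|F\|_1=\sup|F|+\sup\|DF\|$. Since $\|P_w-P_{\tilde w}\|\le|w-\tilde w|$ on
$\Sph$, the number $\|F\|_1$ bounds both the size and the Lipschitz constant of
$w\mapsto P_wF(w)$ on $\Sph$.

\begin{theorem}
\label{th:sin}
Consider a sinusoidal unit and a target $Y(x)=\sigma(U^\top x)$, where
$U\in\R^{d\times r}$ has orthonormal columns, and $\sigma:\R^r\to\R^n$ is $C^2$
with $|\sigma|=1$ and bounded first and second derivatives. Put
\[
\Gamma=\E\big[DY(x_0)^\top DY(x_0)\big],\qquad \ell_j=\sqrt{2(1-\rho_j)},\qquad
\lambda=\tfrac12\sum_jh_j\ell_j^4 .
\]
Then $\lambda\ge\kappa\ell_1^4/100$, and on $\Sph$
\[
P_w\bar F(w)=\lambda\,P_w\big(\Gamma w+R_0(w)\big),\qquad
\|R_0\|_1\le C_\sigma\ell_1 ,
\]
where $C_\sigma$ depends only on $\sigma$ and $\kappa$.
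\end{theorem}

\begin{proof}
Here $q_0\cdot q_j=(1-\frac12|y_0-y_j|^2)\cos(w\cdot(x_0-x_j))$. Represent $x_0$
and $x_j$ as $\sqrt{1-\ell_j^2/4}\,X\pm\ell_jZ/2$, with $X,Z$ independent
standard Gaussian vectors. The mean of $\cos(\ell_j\,w\cdot Z)$ is constant on
$\Sph$, so
\[
P_w\bar F(w)=\tfrac14\sum_jh_jP_wI_j(w),\qquad
I_j(w)=\E\big[\,|y_0-y_j|^2\sin(\ell_j\,w\cdot Z)\,\ell_jZ\,\big].
\]
Since $\ell_j\le2$, Taylor's formula gives
\[
\Big|\,|y_0-y_j|^2-\ell_j^2|DY(X)Z|^2\Big|
\le C_\sigma\ell_j^3\,|U^\top Z|^2\big(|U^\top X|+|U^\top Z|\big).
\]
We test $I_j$ and $DI_j$ against unit vectors, and use this estimate together
with $|\sin z-z|\le|z|^3$ and $|\cos z-1|\le z^2$. Only Gaussian moments that do
not depend on $d$ appear. Up to an error of norm $\|\cdot\|_1$ at most
$C_\sigma\ell_j^5$, the field $I_j$ therefore equals
\[
\ell_j^4\,\E\big[(Z\cdot\Gamma Z)ZZ^\top\big]w
=\ell_j^4\big(2\Gamma w+(\operatorname{tr}\Gamma)\,w\big).
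\]
The projector $P_w$ removes the last term. The bound on $\lambda$ follows
from~\eqref{eq:h}. The triangle inequality in $L^2$ gives $\ell_j\le j\ell_1$,
so $\sum_jh_j\ell_j^5\le C_\sigma\ell_1\lambda$.
\end{proof}

The field $P_w\Gamma w$ is Oja's flow~\cite{Oja} for the gradient outer product
$\Gamma$, a classical tool of dimension reduction~\cite{HJPS}. The unit follows
this flow although it never observes a gradient of the target.

\section{Quasi-periodic environments}
\label{sec:qp}
We now fix a finite stretch of the sequence and let the agent see it again and
again, with imperfect repetitions.

\begin{definition}
A \emph{movie} of length $N\ge d$ consists of the labeled frames $(x_k,y_k)$,
$0\le k<N$. Its \emph{loop} is the $N$-periodic signal $(\bar x,\bar y)$ equal
to $(x_k,y_k)$ on $[k,k+1)$. An environment is \emph{quasi-periodic} over the
movie, with \emph{tolerance} $\nu\in[0,1]$, if
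\[
|x(t)-\bar x(t)|\le\nu,\qquad |y(t)-\bar y(t)|\le\nu\qquad\text{for all }t\ge0 .
\]
\end{definition}

Suppose that a signal begins with the movie and satisfies the inequality
of~\cite{BBG} with a constant pseudo-period, that is,
$|x(t)-x(t+N)|\le\epsilon_0(\alpha+t)^{-p}$ with $p>1$. Then it stays within
$\epsilon_0\sum_{j\ge0}(\alpha+jN)^{-p}$ of the loop. Our deviations need not
decay. They may also be adversarial, provided that the environment is fixed
before the initial weights are drawn.

The response of the output weights to a frozen $w$, the resulting force, and its
mean over one period are
\begin{gather*}
A(t,w)=\E_S[\,q(t-S,w)\,;\,S\le t\,],\qquad
F(t,w)=\big(A(t,w)\cdot q'(t,w)\big)\,x(t),\\
F_N(t,w)=\frac1N\int_t^{t+N}F(t',w)\,dt' .
\end{gather*}
We call a movie \emph{typical} if every quasi-periodic environment over it
satisfies, for all $t\ge0$,
\begin{equation}
|x(t)|^2\le N,\qquad
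\|F_N(t,\cdot)-\bar F\|_1\le\epsilon:=C_1\Big(\sqrt{\tfrac{d\log N}{N}}+\nu\Big).
\label{eq:typ}
\end{equation}
The number $C_1$, an absolute power of $L$, is fixed in Lemma~\ref{lem:conc}. By
that lemma, the movies in the next two theorems are typical with probability at
least $1-2e^{-d}$. Property~\eqref{eq:typ} is all that we use about the movie,
and the analysis of the dynamics is deterministic apart from the initial
weights.

\begin{theorem}
\label{th:main}
There is an absolute constant $c$ with the following property. Take a neuron and
a target as in Theorem~\ref{th:neuron}, let $0<\delta<1$, and assume:
\begin{enumerate}
\item[i.] \emph{Quasi-periodicity}: the environment is quasi-periodic over a
typical movie of length $N\ge L^cd\log d$, with tolerance $\nu\le L^{-c}$.
\item[ii.] \emph{Heavy hidden weights}: $0<\eta\le\delta L^{-c}N^{-3}$.
\end{enumerate}
Put $T=\lceil L^c\eta^{-1}\log(d/\delta)\rceil$, and say that an agent
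\emph{learns} if $|w(t)-u|\le L^{-2}$ for all $t\ge2T$. Then:
\begin{enumerate}
\item[(a)] Every agent with $u\cdot w(0)\ge1/L$ learns.
\item[(b)] Let $w(0)$ be uniform on $\Sph$. With probability at least
$1-\delta$, either the agent learns, or a second agent with initial hidden
weights $-w(T)$ learns in the same environment.
\item[(c)] If $y(t)=\sigma(u\cdot x(t))$ for all $t$, then the weights $(a,w)$
of every agent that learns converge exponentially fast to $(1,u)$. Under
law~\eqref{eq:CK}, its dissipated energy
$\int_0^\infty(\kappa^{-1}|\dot a|^2+\eta^{-1}|\dot w|^2)\,dt$ is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$, with $1\le K\le C$, bound $|g|$, $|g'|$ and $|g''|$. Put
\[
\beta=\frac{L^{-6}}{200},\qquad m_0=\frac{\beta}{8K},\qquad
m_1=\frac{\beta m_0}{2K}.
\]
Theorem~\ref{th:neuron} gives $g(m)\ge4\beta m$ on $[0,1]$ and $g'\ge2\beta$ on
$[-m_0,m_0]$.

Use the slow time $s=\eta t$, and let $s_*=\eta T$. Lemma~\ref{lem:avg} provides
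a curve $\xi$ on $\Sph$ such that, with $m=u\cdot\xi$ and
$\zeta=C\eta N^{5/2}$,
\begin{equation}
\frac{d\xi}{ds}=g(m)P_\xi u+R(s,\xi)+e(s),\qquad |e|\le\zeta,\qquad
|\xi-w|\le\zeta .
\label{eq:slow}
\end{equation}
The field $R=P_\xi(F_N-\bar F)$ does not depend on $w(0)$. It is bounded by
$\epsilon$ and is $\epsilon$-Lipschitz in $\xi$. For $c$ large enough,
assumptions i and ii give
\begin{equation}
\epsilon+\zeta\le\frac{\beta m_1}{8L^2},\qquad
\sqrt d\,\Big(\frac{11\zeta}{\beta}+e^{-\beta s_*/2}\Big)\le\delta .
\label{eq:small}
\end{equation}

\emph{Step 1: a positive overlap suffices.}
Suppose that $m(s_0)\ge m_1/2$, and let $D=|\xi-u|$. For $m\ge0$ we have
$(\xi-u)\cdot P_\xi u=-(1-m^2)\le-D^2/2$. Hence, as long as $m\ge m_1/2$,
\begin{equation}
\frac{dD}{ds}\le-\beta m_1D+|R|+|e| .
\label{eq:D}
\end{equation}
At $m=m_1/2$ we have $D\ge1$ and the right side is negative, so the condition
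$m\ge m_1/2$ persists. Therefore $D\le2e^{-\beta m_1(s-s_0)}+1/(8L^2)$, and
$|w-u|\le L^{-2}$ for all $s\ge s_0+C$. Taking $s_0=0$ proves (a).

\emph{Step 2: the random start.}
By Lemma~\ref{lem:escape} and~\eqref{eq:small}, with probability at least
$1-\delta$ there is $s_1\le s_*$ with $|m(s_1)|>m_0$. We work on this event.

If $m(s_*)\le-m_1$, the curve of the second agent starts with overlap at least
$m_1-2\zeta\ge m_1/2$, and that agent learns by Step~1. Suppose then that
$m(s_*)>-m_1$. From~\eqref{eq:slow},
\[
\Big|\frac{dm}{ds}-g(m)(1-m^2)\Big|\le\epsilon+\zeta .
\]
If $g(0)\ge\beta m_0$, then $g\ge\beta m_0/2$ and $dm/ds\ge\beta m_0/4$ on
$[-m_1,m_1]$. So $m\ge m_1/2$ at some time not later than $s_*+3/\beta$.
If instead $g(0)<\beta m_0$, then $g(-m_0)\le-\beta m_0$, and $dm/ds<0$ at
$m=-m_0$. The region $m\le-m_0$ is then forward invariant. Since
$m(s_*)>-m_1$, we must have $m(s_1)>m_0$. In both cases Step~1 applies, and the
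first agent learns because $s_*\ge L^c$. This proves (b).

\emph{Step 3: exact labels.}
Since $|\sigma|=1$, we have $\sigma'\cdot\sigma=0$. Thus
\begin{equation}
|q'(t,w)|\,|x|=\big|\sigma'(w\cdot x)\cdot(\sigma(u\cdot x)-\sigma(w\cdot x))\big|\,|x|
\le L^2N\,|w-u| .
\label{eq:exact}
\end{equation}
In particular $F_N(t,u)=0$, and likewise $\bar F(u)=0$. It follows that
$|R|\le\epsilon D$ in~\eqref{eq:D}.

Let $r_k=2^{1-k}$. We construct integers $t_k$, with $t_0=2T$ and
$t_{k+1}\le t_k+C/\eta$, such that
\[
|w-u|\le r_k,\qquad |\dot w|\le2\eta L^2Nr_k\qquad\text{for }t\ge t_k .
\]
The case $k=0$ follows from~\eqref{eq:speed}. Assume the claim for $k$.
By~\eqref{eq:exact}, Lemma~\ref{lem:avg} applies after $t_k$ with
$B=2L^2Nr_k$. So~\eqref{eq:slow} holds there with $\zeta$ replaced by
$C\eta N^3r_k$, which is at most $\beta m_1r_k/16$ for $c$ large enough. As the
agent learns, $m\ge m_1/2$ after $t_0$, and~\eqref{eq:D} becomes
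\[
\frac{dD}{ds}\le-\frac{\beta m_1}{2}D+\frac{\beta m_1}{16}r_k .
\]
At $t_k$ we have $D\le2r_k$. From some integer time not later than $t_k+C/\eta$
onward we thus have $D\le r_k/4$, hence $|w-u|\le r_{k+1}$ and
$|G|\le L^2Nr_{k+1}$. One unit of time later, \eqref{eq:speed} gives
$|\dot w|\le(4e^{-4}+1)\eta L^2Nr_{k+1}$. This completes the induction.

So $w-u$, $\dot w$ and $q-1$ decay exponentially. Since $S$ has an exponential
tail, $a-1$ does too, by~\eqref{eq:delay}. Under~\eqref{eq:CK} the same then
holds for $\dot a$, and (c) follows.
\end{proof}

An agent that learns also generalizes: on a fresh Gaussian input,
$\E|\sigma(w\cdot x)-Y(x)|^2\le L^{-2}$, and $L$ can be enlarged to reach any
accuracy. By the energy balance of~\cite{BBG}, the environmental energy is the
dissipated energy plus the variation of the internal energy, where the jumps of
$V$ between frames count as environmental energy. Part (c) therefore gives
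bounded environmental energy and convergent weights, the two conclusions sought
in~\cite{BBG}, for a non-convex loss.

The restart deals with the usual sign ambiguity of single-index
models~\cite{BGJ}. It is unnecessary when $\sigma$ is even or odd. In that case
$g$ is odd, so Step~1 applies equally to $-u$, and the first agent approaches
$u$ or $-u$. For any $\sigma$, part (a) with $L\ge\sqrt d/\delta$ shows that a
single agent learns with probability at least $\frac12-\delta$ from a movie of
polynomial length.

The unit norm of the labels was used only in~\eqref{eq:V} and in Step~3. Parts
(a) and (b) therefore also hold for scalar activations and labels in $[-1,1]$,
with the correlation loss and weight decay, $V=\frac12a^2-yf$.

We now compare with two known results on independent Gaussian examples labeled by
$\chi(u\cdot x)$.
\begin{itemize}
\item For every $k$ there is $\chi\in C_b^\infty(\R)$ with the following
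property~\cite{DPLB}. Any statistical query algorithm that finds a direction
with constant overlap with $u$, using polynomially many queries to
$\mathrm{VSTAT}(M)$, needs $M=\Omega(d^{k/2})$. This oracle has the accuracy of
$M$ independent examples. For $k=4$ one can take $\chi(z)=z^2e^{-z^2}$.
\item Let $\chi(z)=\cos(4\pi\sqrt d\,z)$ and fix $b>0$. A polynomial-time
algorithm that weakly learns this model under adversarial label noise bounded by
$d^{-b}$ would give a polynomial-time quantum algorithm for worst-case lattice
problems with polynomial approximation factors~\cite{SZB}.
\end{itemize}
Neither obstacle survives in a movie whose frames have the same marginal law.

\begin{corollary}
Let $\rho_j=\rho^{|j|}$ and $\sigma=(\cos\chi,\sin\chi)$, and fix $\delta$.
\begin{enumerate}
\item[i.] Fix any $\rho\in(0,1)$ and any non-constant $C^3$ link
$\chi:\R\to[-1,1]$ with three bounded derivatives. Then Theorem~\ref{th:main}
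applies with $N=O(d\log d)$, with $T=O(d^3\log^4d)$, and with a positive
tolerance independent of $d$.
\item[ii.] Let $\chi(z)=\cos\omega z$, with $\omega=4\pi\sqrt d$ and
$1-\rho=1/(16\omega^2)$. Then Theorem~\ref{th:main} applies with $N$, $T$ and
$1/\nu$ polynomial in $d$. No restart is needed to approach $\pm u$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case i, \eqref{eq:hermite} shows that $L$ can be chosen independently of $d$.
Take the smallest $N$ and the largest $\eta$ allowed. In case ii we have
$\E|\sigma'|^2=\frac12\omega^2(1-e^{-2\omega^2})\ge\omega^2/4$ and
$|\sigma''|^2\le2\omega^4$. Hence
\[
\mu=\E|\sigma'|^2-\tfrac12\E|\sigma'(u\cdot x_0)-\sigma'(u\cdot x_1)|^2
\ge\omega^2/4-2\omega^4(1-\rho)=\omega^2/8 .
\]
So $L=O(d^{3/2})$ satisfies \eqref{eq:L}, \eqref{eq:rho} and~\eqref{eq:mu}.
Moreover $\sigma$ is even.
\end{proof}

Next we drop the assumption that the agent has the activation of the teacher.
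Let $Y$ be a multi-index target as in Theorem~\ref{th:sin}, and let $\U$ be the
range of $U$. We assume that $\Gamma$ is positive definite on $\U$. This is no
restriction, since $Y$ is constant along the kernel of $\Gamma$.

We train $r$ sinusoidal agents in turn, each on the interval $[0,T]$ of the same
environment. Let $w_1,\dots,w_k$ be the final hidden weights of the first $k$
agents, and let $Q_k$ be the projector onto their orthogonal complement. The
next agent receives the input $Q_kx(t)$ and starts from a uniform point of the
unit sphere of $Q_k\R^d$.

\begin{theorem}
\label{th:multi}
For every such $\sigma$, every $\kappa\in(0,1]$ and every $\alpha>0$ there is
$\rho_*<1$ such that, for every $L$, some $C_*=C_*(\sigma,\kappa,\alpha,L)$ has
the following property. Let $d\ge r+2$ and $0<\delta<1$, and assume:
\begin{enumerate}
\item[i.] \emph{Slow frames}: $\rho_1\ge\rho_*$.
\item[ii.] \emph{Quasi-periodicity}: the environment is quasi-periodic over a
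typical movie of length $N\ge C_*d\log d$, with tolerance $\nu\le1/C_*$.
\item[iii.] \emph{Heavy hidden weights}: $0<\eta\le\delta/(C_*N^3)$, and
$T\ge C_*\eta^{-1}\log(d/\delta)$.
\end{enumerate}
Then, with probability at least $1-\delta$, each of the orthonormal vectors
$w_1,\dots,w_r$ lies within distance $\alpha$ of $\U$.
\end{theorem}

\begin{proof}
Let $K=\max(1,\|\Gamma\|)$, choose $\beta\in(0,1]$ with $\Gamma\succeq2\beta I$
on $\U$, and put $m_0=\beta/(8K)$. These numbers depend only on $\sigma$. Set
\[
\epsilon_1=\ell_1+\epsilon/\lambda,\qquad
\zeta_1=(1+1/\lambda)\,C\eta N^{5/2},\qquad s_*=\lambda\eta T/2 .
\]
Suppose that $k<r$ and that $w_1,\dots,w_k$ lie within
$\alpha_k\le1/(2\sqrt r)$ of $\U$, where $\alpha_0=0$. Let $W$ be their span.
Let $\Pi$ and $\Pi_k$ be the projectors onto $\U$ and onto
$\U_k=\U\cap W^\perp$, which is non-zero.

The operator $Q_k\Pi-\Pi_k$ vanishes on $\U_k$ and on $\U^\perp$. The orthogonal
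complement of $\U_k$ in $\U$ is $\Pi W$. For a unit vector $v\in W$ we have
$|Q_k\Pi v|\le|\Pi v-v|\le\sqrt r\,\alpha_k$ and $|\Pi v|\ge1/2$. Hence
$\|Q_k\Pi-\Pi_k\|\le2\sqrt r\,\alpha_k$. Since $\Gamma=\Pi\Gamma\Pi$,
\[
\|Q_k\Gamma Q_k-\Pi_k\Gamma\Pi_k\|\le4K\sqrt r\,\alpha_k .
\]

Apply Lemma~\ref{lem:avg} to the next agent, in the space $Q_k\R^d$, where the
force is $Q_kF$. By Theorem~\ref{th:sin}, in the time $s=\lambda\eta t$,
\[
\frac{d\xi}{ds}=P_\xi\Pi_k\Gamma\Pi_k\xi+R(s,\xi)+e(s),\qquad
|e|\le\zeta_1,\qquad|\xi-w|\le\zeta_1 .
\]
The field $R$ does not depend on the starting point of this agent. Its size and
its Lipschitz constant are at most $C_\sigma(\alpha_k+\epsilon_1)$. Assume that
\begin{equation}
C_\sigma(\alpha_k+\epsilon_1)+\zeta_1\le\beta m_0^2/2 .
\label{eq:small2}
\end{equation}
We use Lemma~\ref{lem:escape} with $g(p)=\Pi_k\Gamma p$ on $\U_k$. Except with
probability $\sqrt d\,(11\zeta_1/\beta+e^{-\beta s_*/2})$, it gives
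$|\Pi_k\xi|>m_0$ at some time $s\le s_*$. While $|\Pi_k\xi|\ge m_0$, the
distance $D=|\xi-\Pi_k\xi|$ satisfies
\[
\frac{dD}{ds}\le-(\xi\cdot\Pi_k\Gamma\Pi_k\xi)\,D+|R|+|e|
\le-2\beta m_0^2D+|R|+|e| .
\]
By~\eqref{eq:small2} this is negative at $|\Pi_k\xi|=m_0$, so the condition
persists. At time $s=2s_*$ we can therefore take
\[
\alpha_{k+1}=C_\sigma(\alpha_k+\epsilon_1+\zeta_1)+e^{-2\beta m_0^2s_*},
\qquad C_\sigma\ge1 .
\]

There are only $r$ steps. Hence all the smallness conditions, and
$\alpha_r\le\alpha$, hold once $\epsilon_1$, $\zeta_1$ and $1/s_*$ are below a
threshold that depends only on $\sigma,\kappa,\alpha$. First choose $\rho_*$ so
that $\ell_1$ is below half of this threshold. By~\eqref{eq:rho} we have
$\lambda\ge L^{-3}/25$. A large $C_*$ then secures the remaining conditions and
makes each failure probability at most $\delta/r$.
\end{proof}

Once $\U$ has been found, what remains is a regression problem in $r$ variables.

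\section{Conclusions}
\label{sec:conc}
Temporal coherence changes what on-line gradient learning can achieve. An agent
that only descends the loss of the current frame learns from $O(d\log d)$
recurrent frames, whatever the generative exponent of the target. In slowly
varying movies it also learns periodic neurons that are cryptographically hard
under independent sampling. The effect comes from light output weights, which
respond to the order of the frames, acting on heavy hidden weights, which
average over a whole period.

We have treated isotropic Gaussian frames, normalized hidden weights and units
trained one at a time, and we have not optimized the running time. The
comparison is with independent frames. We make no hardness claim for a permuted
movie, whose order an algorithm might reconstruct. Whether networks of
interacting units benefit in the same way remains open.

\appendix
\section{Averaging and instability results on time-varying systems}
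Dependence between frames is handled by the following Gaussian H\"older
inequality.

\begin{lemma}[Chen, Dafnis and Paouris]
\label{lem:CDP}
Let $(Z_1,\dots,Z_M)$ be a centered Gaussian vector, split into blocks, whose
covariance matrix $\Lambda$ has diagonal blocks $\Lambda_{kk}$. Let $p\ge1$. If
$\Lambda\preceq p\,\operatorname{diag}(\Lambda_{11},\dots,\Lambda_{MM})$, then
all non-negative measurable functions $f_k$ satisfy
\[
\E\prod_kf_k(Z_k)\le\prod_k\big(\E f_k(Z_k)^p\big)^{1/p}.
\]
\end{lemma}
\begin{proof}
This is contained in~\cite[Theorem~1]{CDP}.
\end{proof}

The next lemma controls the force together with its derivative, as is done for
empirical risks in~\cite{MBM}. The derivative is what allows a nearly linear
$N$, since the error in the force itself is much larger than the initial overlap
$d^{-1/2}$.

\begin{lemma}
\label{lem:conc}
There is an absolute power $C_1$ of $L$ such that, if $N\ge d$ and
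$N\ge C_1^2\,d\log N$, the movie is typical with probability at least
$1-2e^{-d}$.
\end{lemma}

\begin{proof}
Since $\E e^{|x_k|^2/4}=2^{d/2}$, with probability at least $1-e^{-d}$ we have
\[
\max_{0\le k<N}|x_k|^2\le X^2:=12\,d\log N .
\]
For $C_1$ large, $X+1\le\sqrt N$. This gives the first part of~\eqref{eq:typ}.

\emph{The first period of the loop.}
Let $F^0$ and $F^0_N$ be the fields of the exact loop. For $j\le k$, the set of
$t\in[k,k+1)$ with $\lfloor t-S\rfloor=k-j$ has length $(1-|S-j|)_+$. Therefore
\[
F^0_N(0,w)=\sum_{j\ge0}h_j\,\frac1N\sum_{j\le k<N}H_{k,j}(w),\qquad
H_{k,j}=(q_{k-j}\cdot q_k')\,x_k .
\]
For unit vectors $v_1,v_2$ we have
\begin{equation}
v_1\cdot DH_{k,j}\,v_2=(v_1\cdot x_k)\big[(q'_{k-j}\cdot q'_k)(v_2\cdot x_{k-j})
+(q_{k-j}\cdot q''_k)(v_2\cdot x_k)\big].
\label{eq:DH}
\end{equation}
Hence $\|\E H_{k,j}\|_1\le C$. By~\eqref{eq:h}, this gives $\|\bar F\|_1\le C$
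and $\|\E F_N^0(0,\cdot)-\bar F\|_1\le C/N$.

Fix $w,v_1,v_2$, and let $\Xi_{k,j}$ be the centered version of either
$v_1\cdot H_{k,j}$ or~\eqref{eq:DH}. Before centering, it is bounded by $C$
times a sum of products of at most two standard Gaussian variables, in absolute
value. It is thus sub-exponential, and
$\E e^{\theta\Xi_{k,j}}\le e^{C\theta^2}$ for $|\theta|\le1/C$
\cite[Section~2.7]{Ver}.

For $j\ge1$ consider the blocks $Z_k=(x_k,x_{k-j})$, $j\le k<N$. Each frame
occurs in at most two blocks. By~\eqref{eq:rho}, their joint covariance is at
most $2LI$, while each diagonal block is at least $I/L$. So Lemma~\ref{lem:CDP}
applies with $p=2L^2$. For $j=0$ it applies to $Z_k=x_k$. Combining it with
Jensen's inequality for the weights $h_j$, we get
\[
\E\exp\Big(\theta\sum_jh_j\sum_{j\le k<N}\Xi_{k,j}\Big)\le e^{CN\theta^2},
\qquad|\theta|\le1/C .
\]
Thus $v_1\cdot F_N^0(0,w)$ and $v_1\cdot DF^0_N(0,w)v_2$ each deviate from their
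mean by more than $z\in(0,1]$ with probability at most $2e^{-Nz^2/C}$. The same
argument applies to $N^{-1}\sum_k(v_1\cdot x_k)(v_2\cdot x_k)$.

Let $w$ range over an $N^{-2}$-net of the ball, of size at most $(3N^2)^d$. Let
$v_1,v_2$ range over a $\frac14$-net of $\Sph$, of size at most $9^d$, which
determines norms up to a factor $2$. Take $z=C\sqrt{d\log N/N}$, which is at
most $1$ for $C_1$ large. By a union bound, all the deviations are at most $z$
with probability at least $1-e^{-d}$. The first two derivatives of
$F^0_N(0,\cdot)$ and of its mean are bounded by $CN^{3/2}$, so passing from the
net to the ball costs $CN^{-1/2}$. We obtain
\begin{equation}
\|F^0_N(0,\cdot)-\bar F\|_1\le C\sqrt{\frac{d\log N}{N}},\qquad
\frac1N\sum_{0\le k<N}x_kx_k^\top\preceq3I .
\label{eq:first}
\end{equation}

\emph{Later periods.}
By periodicity, $F^0(t+N,\cdot)$ and $F^0(t,\cdot)$ differ only through delays
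$S>t$. Their distance in $\|\cdot\|_1$ is therefore at most $CX^2\Prob(S>t)$.
Since
\[
F^0_N(t,\cdot)-F^0_N(0,\cdot)
=\frac1N\int_0^t\big(F^0(t'+N,\cdot)-F^0(t',\cdot)\big)\,dt' ,
\]
the left side has norm at most $CX^2\,\E S/N\le Cd\log N/N$.

\emph{Imperfect repetitions.}
Passing from the loop to an environment with tolerance $\nu$ changes $q,q',q''$
by at most $2L\nu$, and $v_i\cdot x$ by at most $\nu$. The expression for $DF$
has the same form as~\eqref{eq:DH}. Hence $v_1\cdot F(t,w)$ and
$v_1\cdot DF(t,w)v_2$ change by at most
\[
C\nu\;\E_S\big[1+|v_1\cdot\bar x(t)|^2+|v_2\cdot\bar x(t)|^2
+|v_2\cdot\bar x(t-S)|^2\big].
\]
By the second part of~\eqref{eq:first}, the mean of this quantity over any
interval of length $N$ is at most $C\nu$. Adding the three errors
proves~\eqref{eq:typ}.
\end{proof}

The next lemma is a quantitative form of classical local averaging~\cite{SVM}.

\begin{lemma}
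\label{lem:avg}
Assume~\eqref{eq:typ} with $\epsilon\le1$, and let $\eta LN^{3/2}\le1/2$. To
each agent there corresponds a $C^1$ curve $\xi$ on $\Sph$, depending
continuously on $w(0)$, with the following property. Let $t_0\ge0$ be an
integer, and suppose that $|q'(t,w(t))|\,|x(t)|\le B$ and $|\dot w(t)|\le\eta B$
for $t\ge t_0$. Then, for $t\ge t_0$,
\[
|\xi-w|\le C\eta N^2B,\qquad
\big|\eta^{-1}\dot\xi-P_\xi F_N(t,\xi)\big|\le C\eta N^2B .
\]
One can always take $t_0=0$ and $B=L\sqrt N$.
\end{lemma}

\begin{proof}
The last claim follows from $|a|\le1$ and~\eqref{eq:speed}. In particular, we
may assume $B\le L\sqrt N$. Define
\[
\hat w(t)=\frac1N\int_t^{t+N}(w+\tau\dot w)\,dt',\qquad \xi=\hat w/|\hat w| .
\]
For all $t$ we have $|\hat w-w|\le\eta LN^{3/2}\le1/2$, so $\xi$ is well
defined. For $t\ge t_0$ we have $|\hat w-w|\le\eta NB$, and so
$|\xi-w|\le2\eta NB$. After $t_0$, both laws satisfy
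\begin{equation}
\Big|\frac{d}{dt}(w+\tau\dot w)-\eta G\Big|\le2\eta^2B^2 .
\label{eq:look}
\end{equation}
For~\eqref{eq:CK} the difference is $\tau|\dot w|^2$. For~\eqref{eq:SGD},
differentiate the normalization of $w(k)+(t-k)\eta G(k)$, and use
$G(k)\perp w(k)$ and $\eta|G(k)|\le1/2$.

Let $t\ge t_0$ and $t'\in[t,t+N]$. The map $q(t,\cdot)$ is
$L\sqrt N$-Lipschitz, and $|\dot w|\le\eta L\sqrt N$ at all times. By
\eqref{eq:delay},
\[
|a(t')-A(t',w(t))|\le\eta L^2N\,(N+1+\E S)\le C\eta N^2 .
\]
Replacing $a(t')$ by $A(t',w(t))$ in $G(t')$ thus costs at most $C\eta N^2B$.
The hidden weights used in $G(t')$ are $w(t')$ or $w(\lfloor t'\rfloor)$, and
they lie within $\eta NB$ of $w(t)$. Replacing them by $w(t)$, both in $q'$ and
in the projector, costs at most $CN\cdot\eta NB$. Hence
\[
|G(t')-P_{w(t)}F(t',w(t))|\le C\eta N^2B .
\]
Averaging over $t'$ and using~\eqref{eq:look}, we get
$|\eta^{-1}d\hat w/dt-P_wF_N(t,w)|\le C\eta N^2B$. Finally,
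$\dot\xi=|\hat w|^{-1}P_\xi\,d\hat w/dt$ and $\|F_N(t,\cdot)\|_1\le C$. So
replacing $w$ by $\xi$ and $|\hat w|$ by $1$ adds an error of at most
$C\eta N^2B$.
\end{proof}

The last lemma is an invariant cone argument. Among starting points on one
meridian, only a short arc can remain near the equator for a long time.

\begin{lemma}
\label{lem:escape}
Let $\Pi$ be the projector onto a non-zero subspace $\U$ of $\R^d$, $d\ge3$. Let
$0<\beta\le1\le K$ and $m_0=\beta/(8K)$. Let $g$ map the unit ball of $\U$ into
$\U$, be bounded by $K$ and $K$-Lipschitz, and satisfy
\[
(g(p)-g(\tilde p))\cdot(p-\tilde p)\ge2\beta|p-\tilde p|^2\qquad
\text{for }|p|,|\tilde p|\le m_0 .
\]
Let $R(s,\cdot)$ be $\epsilon$-Lipschitz on $\Sph$, with
$\epsilon\le\beta m_0/4$. Suppose that each $w_0\in\Sph$ determines,
continuously, a $C^1$ curve $\xi$ on $\Sph$ with
\[
|\xi(0)-w_0|\le\zeta,\qquad |\xi'-P_\xi\,g(\Pi\xi)-R(s,\xi)|\le\zeta .
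\]
If $w_0$ is uniform, the probability that $|\Pi\xi(s)|\le m_0$ for all
$s\in[0,s_*]$ is at most $\sqrt d\,\gamma$, where
$\gamma=11\zeta/\beta+e^{-\beta s_*/2}$.
\end{lemma}

\begin{proof}
We may assume $\zeta\le1/4$. Call $w_0$ \emph{trapped} if it belongs to the
event in question. Let $\xi,\tilde\xi$ be the curves of two trapped points
$w_0,\tilde w_0$, and put $\Delta_1=|\Pi(\xi-\tilde\xi)|$ and
$\Delta=|\xi-\tilde\xi|$.

With $p=\Pi\xi$ and $b(p)=g(p)\cdot p$, we have $P_\xi g(p)=g(p)-b(p)\xi$. On
the ball of radius $m_0$, the function $b$ is bounded by $Km_0$ and is
$2K$-Lipschitz. Hence $b(p)p$ is $3Km_0$-Lipschitz there. Almost everywhere on
$[0,s_*]$ we obtain
\[
\Delta_1'\ge(2\beta-3Km_0)\Delta_1-\epsilon\Delta-2\zeta,\qquad
\Delta'\le3K\Delta_1+(Km_0+\epsilon)\Delta+2\zeta .
\]
So $J=\Delta_1-m_0\Delta$ satisfies
\[
J'\ge(2\beta-6Km_0)\Delta_1-(\epsilon+m_0\epsilon+Km_0^2)\Delta-4\zeta
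\ge\tfrac{\beta}{2}J-4\zeta .
\]
Since $J(s_*)\le1$, it follows that $J(0)\le8\zeta/\beta+e^{-\beta s_*/2}$. In
terms of the starting points,
\begin{equation}
|\Pi(w_0-\tilde w_0)|\le m_0|w_0-\tilde w_0|+\gamma .
\label{eq:cone}
\end{equation}

Fix a unit vector $u\in\U$ and write $w_0=mu+\sqrt{1-m^2}\,v$, where $v$ is a
unit vector orthogonal to $u$. Trapped points have $|m|\le m_0+\zeta\le1/2$. If
two of them have the same $v$, then $|w_0-\tilde w_0|\le2|m-\tilde m|$,
and~\eqref{eq:cone} gives $|m-\tilde m|\le2\gamma$. Under the uniform law $m$ is
independent of $v$, and its density is at most
$\sqrt{(d-1)/(2\pi)}\le\sqrt d/2$. Conditioning on $v$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBG} G.~Bellettini, A.~Betti and M.~Gori. Generalization in
quasi-periodic environments. arXiv:1807.05343, 2018.
\bibitem{BGJ} G.~Ben Arous, R.~Gheissari and A.~Jagannath. Online stochastic
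gradient descent on non-convex losses from high-dimensional inference.
\emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{Dandi} Y.~Dandi, E.~Troiani, L.~Arnaboldi, L.~Pesce, L.~Zdeborov\'a and
F.~Krzakala. The benefits of reusing batches for gradient descent in two-layer
networks. \emph{ICML}, 2024.
\bibitem{Arnaboldi} L.~Arnaboldi, Y.~Dandi, F.~Krzakala, L.~Pesce and
L.~Stephan. Repetita iuvant: data repetition allows SGD to learn
high-dimensional multi-index functions. Preprint, 2024.
\bibitem{Lee} J.~D.~Lee, K.~Oko, T.~Suzuki and D.~Wu. Neural network learns
low-dimensional polynomials with SGD near the information-theoretic limit.
\emph{NeurIPS}, 2024.
\bibitem{Tsiolis} K.~C.~Tsiolis, A.~Mousavi-Hosseini and M.~A.~Erdogdu. From
information to generative exponent: learning rate induces phase transitions in
SGD. \emph{NeurIPS}, 2025.
\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D.~Lee and J.~Bruna.
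Computational-statistical gaps in Gaussian single-index models. \emph{COLT},
2024. arXiv:2403.05529.
\bibitem{DLB} A.~Damian, J.~D.~Lee and J.~Bruna. The generative leap: tight
sample complexity for efficiently learning Gaussian multi-index models.
\emph{NeurIPS}, 2025.
\bibitem{Shamir} O.~Shamir. Distribution-specific hardness of learning neural
networks. \emph{J. Mach. Learn. Res.} 19, 2018.
\bibitem{SZB} M.~J.~Song, I.~Zadik and J.~Bruna. On the cryptographic hardness
of learning single periodic neurons. \emph{NeurIPS}, 2021. arXiv:2106.10744.
\bibitem{BMOS} N.~H.~Bshouty, E.~Mossel, R.~O'Donnell and R.~A.~Servedio.
Learning DNF from random walks. \emph{J. Comput. System Sci.} 71, 2005.
\bibitem{Hondou} T.~Hondou et al. Effect of time-correlation of input patterns
on the convergence of on-line learning. arXiv:adap-org/9606005, 1996.
\bibitem{CMM} E.~Cornacchia, D.~Mikulincer and E.~Mossel. The benefits of
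temporal correlations: SGD learns $k$-juntas from random walks efficiently.
arXiv:2605.10237, 2026.
\bibitem{Oja} E.~Oja. A simplified neuron model as a principal component
analyzer. \emph{J. Math. Biol.} 15, 1982.
\bibitem{HJPS} M.~Hristache, A.~Juditsky, J.~Polzehl and V.~Spokoiny. Structure
adaptive approach for dimension reduction. \emph{Ann. Statist.} 29, 2001.
\bibitem{CDP} W.-K.~Chen, N.~Dafnis and G.~Paouris. Improved H\"older and
reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}
280, 2015.
\bibitem{MBM} S.~Mei, Y.~Bai and A.~Montanari. The landscape of empirical risk
for nonconvex losses. \emph{Ann. Statist.} 46, 2018.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{SVM} J.~A.~Sanders, F.~Verhulst and J.~Murdock. \emph{Averaging Methods
in Nonlinear Dynamical Systems}. Second edition, Springer, 2007.
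\end{thebibliography}

\end{document}
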